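# A Sharp Curvature Threshold for Uniform Convergence in Epi-Convergent Sequences of Optimization Problems

Claude

*Autonomous unpublished manuscript*

Epi-convergent convex functions on $\mathbb R^d$ converge locally uniformly on any open set where their limit is finite. This fact underlies McLinden's finite-dimensional stability theory for linearly perturbed problems. We study it, for $d\ge2$, among finite continuous functions whose Hessians satisfy $\lambda_{\min}\ge-c\lambda_{\max}/\log^2(e^3+\lambda_{\max})$ in the viscosity sense. For $c<1$ it remains true, and the subgradients are stable as well. For $c\ge1$ it fails completely: every lower semicontinuous function is an epi-limit of smooth functions of this kind. For $0<c<1$, the least number of points that can replace the simplex in McLinden's proof is, in the plane, exactly $\lfloor2/(1-\sqrt c)\rfloor+1$.

## 1. INTRODUCTION

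Consider a sequence of linearly perturbed problems
$$P_\alpha(v):\qquad\text{minimize } f_\alpha(x)-\langle x,v\rangle\ \text{ over }x\in\mathbb R^d,\tag{1.1}$$
where the epigraphs of the $f_\alpha$ converge to that of $f_\infty$. McLinden [9] developed a stability theory for such sequences in normed spaces, much of it without convexity. His finite-dimensional refinements rest on [9, Lemma 4]: if the functions are convex, then the $f_\alpha$ are eventually bounded above, uniformly, near each interior point of $\operatorname{dom}f_\infty$. The proof controls $f_\alpha$ at $d+1$ points close to the vertices of a simplex. Locally uniform convergence and the stability of directional derivatives and subgradients follow [9, Theorem 14].

We ask how much nonconvexity these results can bear. Lemma 4 of [9] also covers quasi-convex functions, but linear perturbations destroy quasi-convexity. A condition on the Hessian is shared by all the problems (1.1), and we allow its negative eigenvalues to grow with its positive ones:
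$$\lambda_{\min}(\nabla^2f)\ge-\varphi_c\big(\lambda_{\max}(\nabla^2f)^+\big),\qquad \varphi_c(t)=\frac{ct}{\log^2(e^3+t)}.\tag{1.2}$$
Throughout, $d\ge2$ and $c>0$. Functions subject to (1.2) are finite and continuous, but need not be differentiable.

The answer depends on the constant $c$. If $c<1$, the local bound of [9, Lemma 4] holds, and the convergence is locally uniform on open sets where the limit is finite (Theorem 1). If $c\ge1$, every lower semicontinuous function is the limit of a sequence of $C^\infty$ functions which satisfy (1.2) and tend to $+\infty$ almost everywhere (Theorem 2). The simplex argument gives out earlier than its conclusion does. In the plane a triangle suffices exactly when $c<1/9$, and for each $c<1$ the least number of points needed is $\lfloor2/(1-\sqrt c)\rfloor+1$ (Theorem 3).

Both halves of the proof use powers with a direction-dependent exponent, $r^{1-m(\theta)}$ in polar coordinates. As $r\to0$, equality in (1.2) becomes $c\,m'^2=m(1+m)^2$. A solution of this equation passes from $m=1$ to $m=+\infty$ across the angle
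$$\sqrt c\int_1^\infty\frac{dm}{\sqrt m\,(1+m)}=\frac{\pi\sqrt c}{2}.$$
The half-angle at a vertex of a convex polygon can be anything less than $\pi/2$, and this makes $c=1$ critical.

For the convex case, see also Salinetti and Wets [12] and Rockafellar and Wets [11, Theorem 7.17]. Adding a quadratic extends it to Hessians bounded below by a fixed constant. Other nonconvex extensions assume equi-semicontinuity (Dolecki et al. [5]) or a uniform subgradient inequality (Poliquin [10], Zolezzi [14]). Conditions comparing the eigenvalues of the Hessian are known to give Hölder estimates; see Trudinger and Wang [13] and Harvey and Lawson [7]. Those estimates presuppose a local bound on the function, which is the point at issue here. We know of no earlier version of McLinden's lemma in which the negative curvature is limited only by an unbounded function of the positive curvature.

Two devices are borrowed. Lemma 1 is a form of comparison with cones (Crandall et al. [3]). The removal of extreme points one at a time, used in Proposition 2, is familiar from the computation of directionally convex hulls (Matoušek and Plecháč [8], Angulo et al. [1]).

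Section 2 contains definitions and two computations. Section 3 treats $c<1$, and Section 4 constructs the examples. Section 5 counts the points needed.

## 2. PRELIMINARIES

Let $B$ be the closed Euclidean unit ball, and let $\operatorname{dom}f=\{f<+\infty\}$. For extended real-valued functions, $f_\alpha\to f_\infty$ means that the epigraphs converge. Equivalently [9, Lemma 1], for each $x$,
$$\limsup f_\alpha(x_\alpha)\le f_\infty(x)\quad\text{for some sequence }x_\alpha\to x,\tag{2.1}$$
$$\liminf f_\alpha(x_\alpha)\ge f_\infty(x)\quad\text{for every sequence }x_\alpha\to x.\tag{2.2}$$

The function $\varphi_c$ is increasing and concave on $[0,\infty)$. Indeed, with $L=\log(e^3+t)\ge3$ and $p=1/(e^3+t)$,
$$\varphi_c'=cL^{-3}(L-2tp)>0,\qquad\varphi_c''=cpL^{-3}(-4+2tp+6tp/L)<0.$$

We read (1.2) in the viscosity sense [4]. For an open set $O$, the class $\mathcal C_c(O)$ consists of the continuous $f:O\to\mathbb R$ with the following property: whenever $\psi$ is $C^2$ near $x\in O$ and $f-\psi$ has a local maximum at $x$, the function $\psi$ satisfies (1.2) at $x$. For $f\in C^2$ this is equivalent to (1.2) itself, since eigenvalues are monotone in the matrix. The class contains all finite convex functions. Membership is preserved by adding affine functions and by the rescaling $f\mapsto\tau^{-2}f(\bar x+\tau\,\cdot)$.

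For locally Lipschitz $f$, we write $f^\circ(x;z)$ and $\partial f(x)$ for Clarke's directional derivative and subdifferential [2]. The ordinary one-sided directional derivative is $f'(x;z)$.

Fix a unit vector, called the axis, and a number $R>0$. Let $r=|x|$, let $\theta$ be the angle between $x$ and the axis, and put $\sigma=\log(R/r)$. Suppose $u$ is a positive multiple of $re^{w(\sigma,\theta)}$, and set $H=r^2\nabla^2u/u$. In the plane of the radial and angular unit vectors, the entries of $H$ are
$$H_{11}=w_\sigma^2-w_\sigma+w_{\sigma\sigma},\qquad H_{12}=-w_\sigma w_\theta-w_{\sigma\theta},\qquad H_{22}=w_\theta^2+w_{\theta\theta}+1-w_\sigma.\tag{2.3}$$
On the orthogonal complement of that plane, $H$ is multiplication by $1-w_\sigma+w_\theta\cot\theta$.

**LEMMA 1.** *Let $c<1$, $f\in\mathcal C_c(O)$, $x+\rho B\subset O$ and $T\ge4\rho>0$. If $f(y)-f(x)\le T\rho$ whenever $|y-x|=\rho$, then*
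$$f(y)-f(x)\le T\Big(1+\frac2{\log(2T/\rho)}\Big)|y-x|\le2T|y-x|,\qquad\forall y\in x+\rho B.\tag{2.4}$$

*Proof.* Since $\log8>2$, we have
$$\int_0^\rho\varphi_c(2T/s)\,ds\le\frac{2T}{\log(2T/\rho)}<T.$$
Define $p$ by $p(0)=0$ and $p'(r)=T+\int_r^\rho(\varphi_c(2T/s)+\varepsilon)\,ds$. For small $\varepsilon>0$ we have $T\le p'\le2T$. Away from $x$, the Hessian of $p(|\cdot-x|)$ has the eigenvalues $-\varphi_c(2T/r)-\varepsilon$ and $p'(r)/r\le2T/r$, so it violates (1.2). Hence $f-p(|\cdot-x|)$ attains its maximum over the ball at the center or on the boundary. That maximum is therefore $f(x)$. Now let $\varepsilon\downarrow0$. ∎

## 3. UNIFORM CONVERGENCE WHEN $c<1$

The first theorem extends [9, Lemma 4 and Theorem 14] for functions which are finite on a common open set. Global subgradients of a nonconvex function may fail to exist, so part (c) uses local ones.

**THEOREM 1.** *Assume that $0<c<1$, that $O\subset\mathbb R^d$ is open, and that the restrictions of $f_1,f_2,\dots$ to $O$ belong to $\mathcal C_c(O)$.*

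(a) *Suppose (2.1) holds at every point, and let $\bar x\in O\cap\operatorname{int}(\operatorname{dom}f_\infty)$. Then there exist $M<+\infty$ and $\mu>0$ such that*
$$f_\alpha\le M\ \text{ on }\bar x+\mu B\quad\text{for all large }\alpha.\tag{3.1}$$
*Moreover, $\limsup f_\alpha(x_\alpha)\le f_\infty(\bar x)$ for every sequence $x_\alpha\to\bar x$.*

*Assume further that $f_\alpha\to f_\infty$ and that $f_\infty$ is finite on $O$.*

(b) *The convergence is uniform on compact subsets of $O$. Near each point of $O$, the $f_\alpha$ with large $\alpha$ have a common Lipschitz constant.*

(c) *Let $x_\alpha\to x\in O$, $z_\alpha\to z$ and $\varepsilon>0$. Then*
$$\limsup f_\alpha'(x_\alpha;z_\alpha)\le f_\infty'(x;z),\tag{3.2}$$
*where the derivatives exist for large $\alpha$ and for $\alpha=\infty$. Also, for all large $\alpha$,*
$$\emptyset\ne\partial f_\alpha(x_\alpha)\subset\partial f_\infty(x)+\varepsilon B.\tag{3.3}$$

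The bound (3.1) is the boundedness hypothesis of [9, Theorem 9], which in turn gives information about global $\varepsilon$-subgradients. We derive it from the following substitute for Jensen's inequality.

**PROPOSITION 1.** *Let $0<c<1$, and let $a_1,\dots,a_n$ be unit vectors whose convex hull contains $\varrho B$, where $\varrho>\sin(\pi\sqrt c/2)$. There exist $\eta\in(0,1)$ and $C<+\infty$ such that*
$$\sup_{\eta B}f\le\max_jf(a_j+z_j)+C\tag{3.4}$$
*for every $f\in\mathcal C_c(\operatorname{int}2B)$ and all $z_1,\dots,z_n\in\eta B$.*

The constant $C$ does not depend on any bound for $f$. To achieve this we use a barrier which is infinite on the sides of a cone.

**LEMMA 2.** *Let $\pi\sqrt c/2<\beta<\pi/2$. There exist $b\in(0,\beta/2)$, $\sigma_0\ge1$ and a smooth nondecreasing $m:[0,\beta)\to(0,\infty)$ with the following properties.*

(a) *The function $m$ is constant on $[0,b]$, $m(2b)<1$, $m'\ge1$ wherever $m\ge1$, and $m(\theta)\to+\infty$ as $\theta\uparrow\beta$.*

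(b) *For every $R>0$, the function $\psi=R^2e^{(m(\theta)-1)\sigma}$ is smooth and violates (1.2) at every point $x\ne0$ with $\theta<\beta$ and $\sigma\ge\sigma_0$.*

*Proof.* Choose $k$ with $\pi/(2\beta)<k<\min\{1/\sqrt c,\ \pi/\beta\}$. The affine function $\pi/2-k(\beta-\theta)/2$ has its value at $\theta=0$ in $(0,\pi/4)$. Choose $b>0$ so that its value at $2b$ is still below $\pi/4$. Flatten it near $0$ to obtain a smooth positive function $\gamma$ which is constant on $[0,b]$, equals the affine function on $[2b,\beta]$, and satisfies $0\le\gamma'\le k/2$. Put $m=\tan^2\gamma$. Then
$$m'=2\sqrt m\,(1+m)\gamma',\qquad m''=2(1+m)(1+3m)\gamma'^2+2\sqrt m\,(1+m)\gamma''.$$
Part (a) follows, since $k>1$.

In the proof of (b), $C$ denotes constants independent of $R$, $\theta$ and $\sigma\ge1$. Since $m\ge m(0)>0$, we have $m'\le Cm^{3/2}$ and $|m''|\le Cm^2$. Also $m'\cot\theta\le Cm^{3/2}$, because $m'$ vanishes near $0$. Now $\psi=Rre^{m\sigma}$, so (2.3) gives
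$$H_{11}=m^2-m,\qquad H_{12}=-m'(m\sigma+1),\qquad H_{22}=\sigma^2m'^2+\sigma m''+1-m.$$
Apart from the term $\sigma^2m'^2$, all entries of $H$ are bounded in modulus by $C\sigma m^3$. Therefore
$$\lambda_{\max}(H)\le Q:=\sigma^2m(1+m)^2\big(4\gamma'^2+C/\sigma\big),$$
and we may take $C$ so large that $Q\ge1$. Since $\psi/r^2=e^{(m+1)\sigma}$, it follows that
$$\varphi_c\big(\lambda_{\max}(\nabla^2\psi)^+\big)\le\varphi_c\big(e^{(m+1)\sigma}Q\big)\le\frac\psi{r^2}\,cm\big(4\gamma'^2+C/\sigma\big).\tag{3.5}$$
It remains to show that $-\lambda_{\min}(H)>cm(4\gamma'^2+C/\sigma)$ for large $\sigma$. Fix $\zeta\in(0,k/2)$ with $4c\zeta^2<1-m(2b)$.

*Case I: $\gamma'<\zeta$.* Then $\theta<2b$, so $-\lambda_{\min}(H)\ge-H_{11}\ge m(1-m(2b))$. This suffices by the choice of $\zeta$.

*Case II: $\gamma'\ge\zeta$.* Then $m'^2\ge4\zeta^2m^3$. For $\xi=(1,\,m/(\sigma m'))$ we have $|\xi|^2\le1+C/\sigma^2$ and
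$$\langle H\xi,\xi\rangle=-m-\frac{2m}\sigma+\frac{m^2(\sigma m''+1-m)}{\sigma^2m'^2}\le-m(1-C/\sigma).$$
Thus $-\lambda_{\min}(H)\ge m(1-C/\sigma)$ for large $\sigma$. This suffices because $4c\gamma'^2\le ck^2<1$. ∎

*Proof of Proposition 1.* Choose $\beta\in(\pi\sqrt c/2,\pi/2)$ and $s$ with $\sin\beta<s<\varrho$, and take $b,\sigma_0,m$ from Lemma 2. Put
$$\kappa=\big(1-(\varrho-s)^2/4\big)^{1/2}<1,\qquad\varepsilon=\min\{s-\sin\beta,\ (1-\kappa)\sin b\}.$$
Let $r_j(x)=|x-a_j|$, and let $\theta_j(x)$ be the angle between $x-a_j$ and $-a_j$. Then
$$|x|^2=\sin^2\theta_j+(r_j-\cos\theta_j)^2,\qquad\langle a_j-x,x\rangle=r_j(\cos\theta_j-r_j).\tag{3.6}$$
Consider the compact truncated cones
$$D_j=\{a_j\}\cup\{x\mid\theta_j\le\beta,\ 0<r_j\le\cos\theta_j+\varepsilon\}.$$
They lie in $B$ by (3.6), and each contains $0$ in its interior. Call the part of $D_j$ where $r_j=\cos\theta_j+\varepsilon$ its *base*.

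We first show that each base point is better placed in another cone. Let $x$ lie in the base of $D_i$. By (3.6), $\varepsilon\le|x|\le\sin\theta_i+\varepsilon\le s$. Choose $j$ with $\langle a_j,x\rangle\ge\varrho|x|$. Then
$$\langle a_j-x,x\rangle\ge(\varrho-s)|x|>0>\langle a_i-x,x\rangle.$$
Hence $0<r_j<r_i$ and $r_j<\cos\theta_j$. Moreover, the cosine of the angle between $x$ and $a_j-x$ is at least $(\varrho-s)/2$. Since $\sin\theta_j$ is the distance from $0$ to the line through $a_j$ and $x$, we obtain
$$\sin\theta_j\le\kappa|x|\le\kappa(\sin\theta_i+\varepsilon)<\max\{\sin\theta_i,\sin b\}.$$
These inequalities are strict and the bases are compact. So there is $\eta\in(0,1)$ such that, for each $x$ in the base of any $D_i$, some $j$ satisfies
$$y\in D_j,\qquad\eta\le r_j(y)<r_i(x),\qquad\theta_j(y)\le\max\{\theta_i(x),b\}-\eta\tag{3.7}$$
for all $y\in x+2\eta B$. Decrease $\eta$ so that also $2\eta B\subset D_1$ and $\theta_1\le b$ on $2\eta B$.

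Take $R\ge2e^{\sigma_0}$ so large that
$$\eta\log(R/2)>m(\beta-\eta)\log(2/\eta).\tag{3.8}$$
Let $\psi_j$ be the function of Lemma 2 with vertex $a_j$ and axis $-a_j$. Give it the value $0$ at $a_j$ and the value $+\infty$ where $\theta_j=\beta$. It is then lower semicontinuous on $D_j$. Consequently
$$f(x+z_i)-\psi_i(x),\qquad1\le i\le n,\quad x\in D_i,\tag{3.9}$$
attains a finite maximum at some pair $(i,x)$. Finiteness excludes $\theta_i(x)=\beta$, and Lemma 2(b) excludes the interior of $D_i$.

Suppose $x$ lies in the base. Take $j$ as in (3.7) and put $y=x+z_i-z_j$, so that $f(y+z_j)=f(x+z_i)$. Write $m_i,\sigma_i$ for the quantities belonging to $\psi_i$ at $x$, and $m_j,\sigma_j$ for those belonging to $\psi_j$ at $y$. By (3.7), $m_j\le m_i$ and $0<\sigma_j-\sigma_i\le\log(2/\eta)$. Furthermore,
$$\log\frac{\psi_i(x)}{\psi_j(y)}=(m_i-m_j)\sigma_i-(m_j-1)(\sigma_j-\sigma_i).$$
If $m_j<1$, this is positive. If $m_j\ge1$, then $\theta_j(y)>b$, and so $\theta_j(y)\le\theta_i(x)-\eta$. In that case $m_i-m_j\ge\eta$ and $m_j\le m(\beta-\eta)$, and the expression is positive by (3.8). Either way $(j,y)$ gives a larger value in (3.9), a contradiction.

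Thus $x=a_i$, and the maximum is $f(a_i+z_i)$. Since $\psi_1\le R^2$ on $2\eta B$, we obtain (3.4) with $C=R^2$. ∎

*Proof of Theorem 1.* (a) A sufficiently fine net $a_1,\dots,a_n$ of the unit sphere satisfies the hypothesis of Proposition 1. Choose $\tau>0$ with $\bar x+2\tau B\subset O\cap\operatorname{dom}f_\infty$. By (2.1), each point $\bar x+\tau a_j$ is the limit of a sequence along which $f_\alpha$ is eventually bounded above. Proposition 1, applied to $\tau^{-2}f_\alpha(\bar x+\tau\,\cdot)$, gives (3.1).

Now let $x_\alpha\to\bar x$, and let $y_\alpha\to\bar x$ be a sequence supplied by (2.1). Apply Lemma 1 at $y_\alpha$ with $\rho=\mu/2$ and $T=4\rho+(M-f_\alpha(y_\alpha))/\rho$. For large $\alpha$ it gives
$$f_\alpha(x_\alpha)\le(1-t_\alpha)f_\alpha(y_\alpha)+t_\alpha(M+4\rho^2),\qquad t_\alpha=2|x_\alpha-y_\alpha|/\rho\to0.$$
This proves (a).

(b) By (a) and (2.2), $f_\alpha(x_\alpha)\to f_\infty(x)$ whenever $x_\alpha\to x\in O$. Hence $f_\infty$ is continuous on $O$ and the convergence is locally uniform. In particular $|f_\alpha|$ is locally bounded, uniformly for large $\alpha$, and Lemma 1 gives a common local Lipschitz constant $L>0$.

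(c) Write $\Delta_\rho f(y;e)=(f(y+\rho e)-f(y))/\rho$ for unit vectors $e$. Let $f=f_\alpha$ with $\alpha$ large, let $y$ be near $x$, and fix $N\ge2L$. For small $\rho$ and any unit vector $e'$, the function $g=f+N\langle\cdot,e\rangle$ satisfies
$$\Delta_\rho g(y;e')\le\Delta_\rho f(y;e)+L|e'-e|+N-\tfrac N2|e'-e|^2\le T,$$
where $T=\Delta_\rho f(y;e)+N+L^2/(2N)\in[N/2,2N]$. If $\rho\le N/8$, Lemma 1 applied to $g$ yields
$$\Delta_sf(y;e)\le\Delta_\rho f(y;e)+\frac{L^2}{2N}+\frac{4N}{\log(N/\rho)},\qquad0<s\le\rho.$$
With $N=(\log(1/\rho))^{1/2}$, the last two terms have a sum $h(\rho)$ which tends to $0$ with $\rho$ and is independent of $\alpha,y,e$. The inequality passes to $f_\infty$ by (b). Taking upper limits in $y$ and $s$, we get
$$f_\alpha^\circ(y;e)\le\Delta_\rho f_\alpha(y;e)+h(\rho)\tag{3.10}$$
for large $\alpha$ and for $\alpha=\infty$. Letting $\rho\downarrow0$ shows that $f_\alpha'$ exists and equals $f_\alpha^\circ$.

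Next put $y=x_\alpha$ in (3.10), let $\alpha\to\infty$, and then let $\rho\downarrow0$. This gives (3.2), since the derivatives are positively homogeneous and $L$-Lipschitz in the direction. Finally, the sets $\partial f_\alpha(x_\alpha)$ are nonempty and lie in $LB$. By (3.2), any cluster point $v$ of a sequence drawn from them satisfies $\langle z,v\rangle\le f_\infty^\circ(x;z)$ for all $z$. Thus $v\in\partial f_\infty(x)$, and (3.3) follows. ∎

## 4. ARBITRARY LIMITS WHEN $c\ge1$

**THEOREM 2.** *Assume that $c\ge1$, and let $f_\infty:\mathbb R^d\to[-\infty,+\infty]$ be lower semicontinuous. There exist $f_\alpha\in C^\infty(\mathbb R^d)$, satisfying (1.2) everywhere, such that $f_\alpha\to f_\infty$ while $f_\alpha(x)\to+\infty$ for almost every $x$.*

Thus (3.1) can fail at every point, even when $f_\infty(x)=|x|^2$.

We carry out the construction for all $c>0$, since it is used again in Section 5. To permit smoothing, we work inside a convex set of Hessians. Let $K_2$ consist of the symmetric $2\times2$ matrices $N$ with
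$$\operatorname{tr}N\ge0,\qquad\lambda_{\min}(N)\ge-\varphi_c(\operatorname{tr}N).$$
This set is convex, and it is stable under adding positive semidefinite matrices. Let $\Pi:\mathbb R^d\to\mathbb R^2$ be the projection onto the first two coordinates, and put
$$K_d=\{\Pi^{\mathsf T}N\Pi+Z\mid N\in K_2,\ Z\succeq0\}.$$
Then $K_d$ is convex and contains all positive semidefinite matrices. Its elements satisfy (1.2), because $\operatorname{tr}N\le\lambda_{\max}(N)$ whenever $\lambda_{\min}(N)<0$.

Call a function *admissible* if it is locally the maximum of finitely many $C^2$ functions with Hessians in $K_d$. Such a function belongs to $\mathcal C_c$. Its mollifications satisfy (1.2) as well. To see this, note that it is locally semiconvex, so its distributional Hessian is a measure with positive semidefinite singular part. The density of this measure is the pointwise second derivative, which exists almost everywhere [6, Sections 6.3–6.4]. That derivative dominates the Hessian of any function attaining the maximum at the point, so it lies in $K_d$. The Hessian of a mollification therefore lies in the closure of $K_d$.

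The next lemma surrounds a point by an arbitrarily high ridge while keeping the values on a given set bounded.

**LEMMA 3.** *Let $E\subset\mathbb R^2\setminus\{0\}$ be a compact subset of a closed sector with vertex $0$ and opening less than $\pi\min\{1,\sqrt c\}$. There is a constant $C$ with the following property. For all $M$ and $\delta>0$ there exist an admissible function $U$ on $\mathbb R^2$ and $r_*\in(0,\delta)$ such that*
$$U\le C\ \text{ on }E\cup\{0\},\qquad U\ge M\ \text{ on }\{|x|=r_*\}.$$

*Proof.* Let $\theta$ be the signed angle from the bisector of the sector. Choose $\rho>0$ and $0<\beta_0<\beta<\frac\pi2\min\{1,\sqrt c\}$ so that $r\le\rho$ and $|\theta|\le\beta_0$ on $E$. We can then choose $k>0$ and $\gamma_0$ with
$$ck^2>1,\qquad\gamma_0>\pi/4,\qquad\gamma_0+k\beta/2<\pi/2.$$
Put $m(\theta)=\tan^2(\gamma_0+k\theta/2)$ on $[-b,\beta]$, with $b>0$ so small that $m>1$ there. On this interval $m$ and its first two derivatives are bounded, and $m'=k\sqrt m\,(1+m)\ge2k$.

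Let $\sigma_0$ be large, and set $R=(\rho+1)e^{\sigma_0}$. For $T\ge\sigma_0$, take a smooth function $S$ such that
$$S(\sigma)=\sigma\ \text{ for }\sigma\le T,\qquad S\text{ is constant for }\sigma\ge T+\sqrt T,$$
with $0\le S'\le1$ and $S''=O(T^{-1/2})$. Define
$$u=re^{m(\theta)S(\sigma)},\qquad-b\le\theta\le\beta,\quad0<r\le\rho+1.$$
On this region $\sigma\ge\sigma_0$ and $S\ge\sigma_0$. We claim that $\nabla^2u\in K_2$ there, for every $T\ge\sigma_0$, once $\sigma_0$ is large enough. Below, $o(1)$ refers to $\sigma_0\to\infty$ and is uniform in $T,\sigma,\theta$. By (2.3),
$$H_{11}=m^2S'^2-mS'+mS'',\qquad H_{12}=-m'S'(mS+1),\qquad H_{22}=S^2m'^2+Sm''+1-mS'.$$
Both $H_{22}$ and $\operatorname{tr}H$ equal $S^2m'^2(1+o(1))$, so they are positive. If $\sigma\ge T+\sqrt T$, then $H_{11}=H_{12}=0$ and $H\succeq0$.

Suppose instead that $\sigma\le T+\sqrt T$. The Schur complement is $H_{11}-H_{12}^2/H_{22}=-mS'+o(1)$, and hence
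$$\lambda_{\min}(\nabla^2u)\ge-\frac u{r^2}\,m\,(1+o(1)).\tag{4.1}$$
In this range $\sigma=S(1+o(1))$. Also $u/r^2\le e^{mS+\sigma}$, since $R\ge1$. Therefore $\log(e^3+\operatorname{tr}\nabla^2u)\le(m+1)S(1+o(1))$, and so
$$\varphi_c(\operatorname{tr}\nabla^2u)\ge\frac u{r^2}\,\frac{cm'^2}{(m+1)^2}\,(1-o(1))=\frac u{r^2}\,ck^2m\,(1-o(1)).\tag{4.2}$$
Since $ck^2>1$, (4.1) and (4.2) prove the claim. Fix such a $\sigma_0$.

On $G=\{|\theta|<\beta,\ 0<r<\rho+1\}$ put $\tilde u(r,\theta)=u(r,|\theta|)$. Near $\theta=0$ this is the maximum of $u(r,\theta)$ and $u(r,-\theta)$, so $\tilde u$ is admissible on $G$. As $S$ is bounded above, $\tilde u\le C_Tr$ for some constant $C_T$.

The linear functions $\ell_\pm=r\sin(\pm\theta-\beta_0)$ are nonpositive where $|\theta|\le\beta_0$. Their maximum is at least a fixed positive multiple of $r$ where $\beta\le|\theta|\le\pi$. Hence, for large $\Lambda$, the convex admissible function
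$$V=\max\{1,\ \Lambda\ell_+,\ \Lambda\ell_-,\ \Lambda(r^2-\rho^2)\}$$
satisfies $V>C_Tr$ at every point outside $G$. Define $U=\max\{V,\tilde u\}$ on $G$ and $U=V$ elsewhere. Then $U=V$ near $\partial G$, so $U$ is admissible on $\mathbb R^2$.

We have $U(0)=1$. On $E$ we have $U=\max\{1,\tilde u\}$, which is independent of $T$ once $T$ is large. This determines $C$. On the circle of radius $r_*=Re^{-T}$, where $S=\sigma=T$, we have
$$U\ge r_*e^{m(0)T}=Re^{(m(0)-1)T}.$$
(Outside $G$, use $C_T\ge e^{m(0)T}$.) Since $m(0)>1$, any sufficiently large $T$ will do. ∎

Call a finite set $A\subset\mathbb R^2$ *$c$-thin* if each nonempty subset of $A$ lies in a closed sector of opening less than $\pi\min\{1,\sqrt c\}$ whose vertex belongs to that subset. For $c\ge1$ every finite set is $c$-thin: take a vertex of the convex hull of the subset.

**PROPOSITION 2.** *Let $a_1,\dots,a_n\in\mathbb R^d$ have distinct projections $\Pi a_j$ which form a $c$-thin set. Let $t_1,\dots,t_n,M\in\mathbb R$, and let $\delta>0$ be so small that the closed discs of radius $\delta$ about the $\Pi a_j$ are disjoint. There is an admissible function $F$ on $\mathbb R^d$ such that*
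$$F(a_j)=t_j,\qquad F\ge t_j\ \text{ on }a_j+\delta B,\qquad F\ge M\ \text{ outside }\bigcup_j(a_j+\delta B).\tag{4.3}$$

*Proof.* Let $A=\{\Pi a_j\}$. We first show that for every $M'$ there is an admissible $W$ on $\mathbb R^2$ with $W\le0$ on $A$ and $W\ge M'$ outside the open discs of radius $\delta$ about the points of $A$.

We use induction on the size of $A$, starting with $W\equiv M'$ for the empty set. Otherwise, translate so that the vertex of a sector as in the definition is $0\in A$. Let $W_0$ be a function of the required kind for $A\setminus\{0\}$. Lemma 3, with $E=A\setminus\{0\}$, provides $U$, $C$ and $r_*<\delta$ such that $U-C>\max_{\delta B}W_0$ on the circle $|x|=r_*$. Put
$$W=U-C\ \text{ for }|x|\le r_*,\qquad W=\max\{W_0,\ U-C\}\ \text{ for }|x|>r_*.$$
The two expressions agree near the circle, so $W$ is admissible. It satisfies both inequalities.

Now let $q_j=t_j+\Lambda|x-a_j|^2$, with $\Lambda>0$ so large that $q_j\ge M$ outside $a_j+\delta B$. Let $q=2\Lambda|x|^2-C'$, with $C'$ so large that $q(a_j)\le t_j$ for all $j$. Outside some bounded set $Y$, the function $q$ exceeds every $q_j$. Put $t=\min_jt_j$, and choose $W$ as above with $t+M'$ greater than $M$ and greater than every $\sup_Yq_j$. Define
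$$F=\max\{t+W\circ\Pi,\ q,\ q_j\}\quad\text{on the cylinder }|\Pi x-\Pi a_j|<\delta,$$
and $F=\max\{t+W\circ\Pi,\ q\}$ outside these cylinders. On the boundary of the $j$th cylinder, $q_j$ is strictly below the maximum of the other two functions. Hence $F$ is admissible, and (4.3) holds by construction. ∎

*Proof of Theorem 2.* If $f_\infty\equiv+\infty$, take $f_\alpha\equiv\alpha$. Otherwise let $(y_j,t_j)$ be a dense sequence in the closed set $\operatorname{epi}f_\infty$. For each $\alpha$ choose points $a_j$, $j\le\alpha$, with $|a_j-y_j|\le1/\alpha$ and with distinct projections. Let $F_\alpha$ be given by Proposition 2 with $M=\alpha$, and with $\delta\le1/\alpha$ so small that the balls in (4.3) have total volume at most $2^{-\alpha}$. Almost every $x$ lies in these balls for only finitely many $\alpha$, and then $F_\alpha(x)\to+\infty$.

The lower limit of the sets $\operatorname{epi}F_\alpha$ is closed and contains each $(y_j,t_j)$, so it contains $\operatorname{epi}f_\infty$. Conversely, let $(x_\alpha,\mu_\alpha)\in\operatorname{epi}F_\alpha$ converge along a subsequence to $(x,\mu)$. Eventually $\mu_\alpha<\alpha$. By (4.3) there is then an index $j=j(\alpha)$ with $|x_\alpha-y_j|\le2/\alpha$ and $t_j\le\mu_\alpha$. The points $(y_j,\mu_\alpha)$ lie in $\operatorname{epi}f_\infty$, and so does their limit $(x,\mu)$. Thus $F_\alpha\to f_\infty$.

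Finally, let $f_\alpha$ be a mollification of $F_\alpha$ with $|f_\alpha-F_\alpha|\le1/\alpha$ on $\alpha B$. It satisfies (1.2), and neither limit is changed. ∎

Only the behavior of $\varphi_c$ at infinity matters in Theorems 1 and 2.

**COROLLARY.** *Replace $\varphi_c$ in (1.2) by a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$.*

(a) *If $\limsup_{t\to\infty}\Phi(t)\log^2t/t<1$, the conclusions of Theorem 1 hold.*

(b) *If $\Phi(t)\ge t/\log^2t$ for all large $t$, the conclusion of Theorem 2 holds.*

*Proof.* In case (a), $\Phi\le\kappa+\varphi_c$ for some $c<1$ and $\kappa\ge0$. Apply Theorem 1 to $f_\alpha+\kappa|x|^2/2$. In case (b), $\varphi_1\le\kappa+\Phi$ for some $\kappa\ge0$. Apply Theorem 2 to $f_\infty-\kappa|x|^2/2$, and add the quadratic back. ∎

For example, $\Phi(t)=t^p$ falls under (a) for every $p\in(0,1)$, while $\Phi(t)=\varepsilon t$ falls under (b) for every $\varepsilon>0$.

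Lemma 3 also shows that the convergence of optimal values in [9, Theorem 13] extends to no class $\mathcal C_c$ with $c>0$. In the plane, choose $p$ so far from $0$ that $E=\alpha B-p$ satisfies the hypothesis of the lemma. Let $f_\alpha$ equal $U(x-p)-C-\alpha$ inside a sufficiently small and high ridge around $p$, and the maximum of this function and $|x|^2$ outside it. Then $f_\alpha$ is admissible and equals $|x|^2$ on $\alpha B$, but $\inf f_\alpha\le-\alpha$.

## 5. THE NUMBER OF TEST POINTS

We now isolate the role of the simplex in [9, Lemma 4]. Call a finite set $E\subset\mathbb R^d$ a *test set* for $\mathcal C_c$ if there is a nonempty open set $O$ with the following property. Whenever $f_\alpha\in\mathcal C_c(\mathbb R^d)$ and each $a\in E$ is the limit of points $x_\alpha$ with $\limsup f_\alpha(x_\alpha)<+\infty$, one has
$$\limsup_\alpha\ \sup_Of_\alpha<+\infty.$$
For convex functions, the $d+1$ vertices of any nondegenerate simplex have this property.

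**THEOREM 3.** *If $c\ge1$, there is no test set for $\mathcal C_c$. If $0<c<1$, test sets exist, and each has at least*
$$n(c)=\Big\lfloor\frac2{1-\sqrt c}\Big\rfloor+1$$
*points. For $d=2$, the vertices of a regular $n(c)$-gon form a test set.*

*Proof.* For $c<1$, Proposition 1 shows that any sufficiently fine net of the unit sphere is a test set. In the plane, the regular $n$-gon inscribed in the unit circle has inradius
$$\varrho=\cos\frac\pi n=\sin\Big(\frac\pi2\Big(1-\frac2n\Big)\Big).$$
For $n=n(c)$ we have $1-2/n>\sqrt c$, so Proposition 1 applies. Other regular $n$-gons are obtained by translation and rescaling.

For the negative assertions, let $E$ have $n$ points, where either $c\ge1$, or $c<1$ and $n\le2/(1-\sqrt c)$. Move each point by at most $1/\alpha$ so that the projections are distinct. If $c<1$, arrange also that no three projections form an angle equal to $\pi\sqrt c$. These requirements exclude only a null set of configurations.

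The projected set is $c$-thin. This has been noted for $c\ge1$. If $c<1$, the convex hull of a nonempty subset is a point, a segment, or a polygon with at most $n$ vertices. In the last case it has an interior angle at most $\pi(1-2/n)\le\pi\sqrt c$, and equality with $\pi\sqrt c$ has been excluded.

Proposition 2, with $t_j=0$, $M=\alpha$ and $\delta\le1/\alpha$ sufficiently small, now gives functions $F_\alpha\in\mathcal C_c(\mathbb R^d)$ which vanish at the displaced points. They tend to $+\infty$ at every point outside $E$. Hence $E$ is not a test set. ∎
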